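\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\FNorm}[1]{\left\|#1\right\|_F}
\newcommand{\TNorm}[1]{\left\|#1\right\|_2}
\newcommand{\X}{\mathbf{X}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Element-wise Matrix Sparsification from Corrupted Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Given $s$ rescaled entries of an arbitrary matrix $\X\in\mathbb{R}^{m\times n}$, drawn from the hybrid distribution of~\cite{KD14}, we ask how well $\X$ can be approximated in the spectral norm after an adversary has rewritten $k$ of them. We give a polynomial-time reweighting of the samples whose error, relative to $\FNorm{\X}$, is of order $\sqrt{k/s}+\sqrt{(m+n)/s}\,\ln\ln\frac{s}{m+n}$. With unlimited time, the optimal error is the same expression without the double logarithm. In polynomial time, the double logarithm is necessary unless stochastic block models can be detected efficiently below the Kesten--Stigum threshold.
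\end{abstract}

\section{Introduction}

Element-wise sparsification, introduced in~\cite{AM07} and refined in~\cite{DZ11,AKL13,KD14,BKKS21}, represents a matrix by a short list of rescaled entries. In~\cite{KD14} the entries are drawn independently from a mixture of two distributions, one proportional to their squares and one to their absolute values. All of these analyses assume that every item on the list is correct. If $\X$ is the $n\times n$ matrix with entries $1/n$, then overwriting an $O(\epsilon/n)$ fraction of the list with copies of one legitimate item already causes error $\epsilon$. We ask whether such damage can be repaired from the list alone. For the probabilities of~\cite{AKL13,BKKS21} it cannot: if we adjoin a $1\times1$ diagonal block $\pm1$ to the above matrix, only an $O(1/n)$ fraction of the samples carries its sign. Theorem~\ref{thm:main} shows that the mixture of~\cite{KD14}, because of its squared term, tolerates a corrupted fraction of order $\epsilon^2$ at error $\epsilon\FNorm{\X}$, for every $\X$. Theorems~\ref{thm:stat} and~\ref{thm:hard} show that efficient repair costs a factor of order $(\ln\ln(1/\epsilon))^2$ in the number of samples, assuming a standard conjecture.

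The closest earlier work is on robust mean estimation. The polynomial-time estimators of~\cite{DKK16,DL22} are Euclidean; here they give a sampling error of order $\sqrt{mn/s}\FNorm{\X}$, which is vacuous for a sparse sketch. The estimators of~\cite{SCV18,LM19,Dep20} handle general norms, but no polynomial-time implementation is known for the spectral norm. For the related problem of heavy-tailed covariance estimation, the efficient algorithm of~\cite{CHK20} loses a power of the dimension. Robust matrix completion~\cite{KLT17} assumes low rank and bounded entries. We know of no earlier efficient algorithm that handles all matrices, $o(mn)$ samples, and a constant corrupted fraction.

Our proofs borrow several ideas. Reweighting by a convex program follows~\cite{DKK16}, and the property we certify is the resilience of~\cite{SCV18}. We split rows and columns as distributions are split in~\cite{DK16}. Lemmas~\ref{lem:delete}--\ref{lem:conc} combine the deletion method~\cite{JR04} with a weighted form of the light and heavy pairs argument of~\cite{FKS89,FO05}; see~\cite{LLV17,ZZ26} for related regularization results. The lower bound uses quiet planting, as in~\cite{BBK21}. In both bounds the double logarithm arises as the norm of the triangular projection~\cite{KP70} on logarithmically many scales.

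\section{Our Results}

We describe the model and the decoder (Algorithm~1), and then state its guarantee and the two results that show it is tight.

\subsection{Notation}

Matrices and vectors are written in bold, $[n]=\{1,\ldots,n\}$, $\e_i$ is a standard basis vector, and $\J$ is the all-ones matrix. The spectral and Frobenius norms are $\TNorm{\cdot}$ and $\FNorm{\cdot}$, and $\mathbf{sr}(\X)=\FNorm{\X}^2/\TNorm{\X}^2$ is the stable rank. The letters $C,c$ denote positive absolute constants that may change from line to line; $C_0$ and $C_1$ are fixed absolute constants.

\subsection{Algorithm}

The sampler of~\cite{KD14} draws $s$ independent positions $(i_t,j_t)$ with probabilities satisfying
\begin{equation}\label{eqn:hybrid}
p_{ij}\ \geq\ \frac{\beta}{2}\left(\frac{\X_{ij}^2}{\FNorm{\X}^2}+\frac{|\X_{ij}|}{\sum_{i',j'}|\X_{i'j'}|}\right)
\end{equation}
for some $\beta\in(0,1]$. It returns $\frac1s\sum_t w_t\e_{i_t}\e_{j_t}^T$, where $w_t=\X_{i_tj_t}/p_{i_tj_t}$. We call $(i_t,j_t,w_t)$ a \emph{record}. An adversary who knows $\X$ and sees the records replaces at most $k\leq s$ of them by arbitrary elements of $[m]\times[n]\times\mathbb{R}$, and may reorder the list. The result is a \emph{$k$-corrupted list}.

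A decoder receives this list, the dimensions, a failure probability $\delta\in(0,1)$, and a number $\sigma>0$ such that
\begin{equation}\label{eqn:sigma}
\X_{ij}^2\leq\sigma^2p_{ij}\qquad\text{for all }i,j.
\end{equation}
It is not told $k$ or the $p_{ij}$, and its random choices are made after the corruption. Our upper bounds use only eqn.~(\ref{eqn:sigma}), which follows from eqn.~(\ref{eqn:hybrid}) for any $\sigma\geq\sqrt{2/\beta}\FNorm{\X}$. Throughout, we set
$$\nu=\lceil m+n+\ln(1/\delta)\rceil,\qquad N=3\nu,\qquad L=\lceil\log_2(8s/\nu)\rceil,$$
and we assume $\nu\leq s\leq2^{m+n}$, so that $3\leq L\leq N$. A number $a$ has \emph{level} $\ell$ if $2^{-\ell-1}<|a|\leq2^{-\ell}$. The constant $C_0$ below is that of Lemma~\ref{lem:conc}.

\begin{algorithm}[ht]
\caption{Repairing an Element-wise Sketch}
\begin{algorithmic}[1]
\STATE \textbf{Input:} records $(i_t,j_t,w_t)$ for $t\in[s]$, and $m,n,\sigma,\delta$.
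\STATE \textbf{Split:} replace row $i$ by $d_i=1+\lfloor\frac{\nu}{s}|\{t:i_t=i\}|\rfloor$ copies and column $j$ by $d'_j=1+\lfloor\frac{\nu}{s}|\{t:j_t=j\}|\rfloor$ copies. Independently for each $t$, pick a uniform copy $u_t$ of $i_t$ and a uniform copy $v_t$ of $j_t$, and set $a_t=w_t\sqrt{d_{i_t}d'_{j_t}}\big/(\sigma\sqrt{Ns})$.
\STATE \textbf{Reweight:} maximize $\sum_t\theta_t$, to within an additive error of $1$, over $\theta\in[0,1]^s$ and real matrices $\E_0,\ldots,\E_L$ indexed by the copies, subject to:
\begin{itemize}
\item[(a)] $\theta_t=0$ if $|a_t|>1$, and the weights $\theta_t$ in each row copy and each column copy sum to at most $2^L$;
\item[(b)] for all $u,v$ and $0\leq\ell\leq L$, the sum of $\theta_t|a_t|$ over the $t$ with $(u_t,v_t)=(u,v)$ and $a_t$ of level $\ell$ is at most $2^{\ell+1}/N+(\E_\ell)_{uv}$;
\item[(c)] $\|\sum_{\ell=0}^Lz^\ell\E_\ell\|_2\leq C_0$ for every $z\in\mathbb{C}$ with $z^{5L}=1$.
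\end{itemize}
\STATE \textbf{Output:} $\widehat{\X}=\frac1s\sum_{t=1}^s\theta_tw_t\e_{i_t}\e_{j_t}^T$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\X\in\mathbb{R}^{m\times n}$ and assume eqn.~(\ref{eqn:sigma}). Given a $k$-corrupted list, Algorithm~1 runs in polynomial time and returns a matrix with at most $s$ non-zero entries such that, with probability at least $1-\delta$,
$$\|\widehat{\X}-\X\|_2\ \leq\ C\sigma\left(\sqrt{\frac ks}+\sqrt{\frac{\nu}{s}}\,\ln\ln\frac{16s}{\nu}\right).$$
\end{theorem}

\noindent Substituting $\sigma=\sqrt{2/\beta}\FNorm{\X}$ gives a relative-error form.

\begin{corollary}
Assume eqn.~(\ref{eqn:hybrid}), let $\epsilon\in(0,1]$, and put $R=\mathbf{sr}(\X)/(\beta\epsilon^2)$. If
$$s\geq C\big(m+n+\ln(1/\delta)\big)\,R\,\big(\ln\ln(16R)\big)^2\qquad\text{and}\qquad k\leq cs/R,$$
then Algorithm~1, run with this $\sigma$, satisfies $\|\widehat{\X}-\X\|_2\leq\epsilon\TNorm{\X}$ with probability at least $1-\delta$.
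\end{corollary}

\noindent For comparison, the bound of~\cite{KD14} for $k=0$ is $s\geq6\max\{m,n\}R\ln((m+n)/\delta)$.

\subsection{Optimality}

We first determine the best error when running time is ignored. Rates of this form are familiar from~\cite{LM19,Dep20}; we include a short proof because this is the benchmark for Theorem~\ref{thm:hard}.

\begin{theorem}\label{thm:stat}
\textbf{(i)} Under eqn.~(\ref{eqn:sigma}), an exponential-time decoder has error at most $C\sigma\sqrt{(k+\nu)/s}$ with probability at least $1-\delta$.

\textbf{(ii)} Let $s\leq mn/16$ and $\delta\leq1/4$. For every decoder there are an adversary and a matrix with $\FNorm{\X}=1$, sampled according to eqn.~(\ref{eqn:hybrid}) with $\beta=1$, for which the error is at least $c\sqrt{(k+\nu)/s}$ with probability greater than $\delta$.
\end{theorem}

A \emph{block model} consists of a distribution $\pi$ on a finite set, a symmetric kernel $K\geq-1$ with $\sum_b\pi_bK(a,b)=0$ for all $a$, and a degree $d>0$. All three are fixed as $n\to\infty$. The $n$ vertices receive independent labels $\xi_i\sim\pi$, and each edge $\{i,j\}$ is present independently with probability $d(1+K(\xi_i,\xi_j))/n$. The \emph{signal-to-noise ratio} is $d$ times the squared norm of $K$ as an operator on $L^2(\pi)$. To \emph{detect} the model is to distinguish it from the Erd\H{o}s--R\'enyi graph ($K=0$) with error probability $o(1)$. It is conjectured, following~\cite{DKMZ11}, that polynomial-time detection is impossible when the ratio is below $1$, the Kesten--Stigum threshold. Supporting lower bounds for low-degree tests appear in~\cite{HS17,BBK21,Kun24}.

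\begin{theorem}\label{thm:hard}
For every sufficiently large integer $q$ there is a block model with signal-to-noise ratio at most $1/2$ and the following property. Let $m=n\to\infty$, $s=4^qn$, $k=n$, $\beta=1/2$ and $\sigma=3$. Suppose that a randomized polynomial-time decoder achieves
$$\|\widehat{\X}-\X\|_2\ \leq\ 2^{-10}\sqrt{\frac ns}\,\ln\ln\frac sn$$
with probability $1-o(1)$, uniformly over all $\X$ with $\FNorm{\X}^2\leq2$, all probabilities satisfying eqn.~(\ref{eqn:hybrid}), and all adversaries. Then the block model can be detected in randomized polynomial time.
\end{theorem}

\noindent For these parameters and $\delta=e^{-n}$, Theorem~\ref{thm:stat} gives error $C\sqrt{n/s}$ and Theorem~\ref{thm:main} gives $C\sqrt{n/s}\,\ln\ln(s/n)$. Thus, under the conjecture, the factor that Algorithm~1 loses is unavoidable in polynomial time. Only this last conclusion is conditional.

\section{Proof of Theorem~\ref{thm:main}}

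We show that the uncorrupted records, after $O(N)$ deletions, are accurate and satisfy the constraints of Step~3. We then show that the constraints prevent any small set of records from having a large effect.

We use Bernstein's inequality in the following form. If $Y_1,\ldots,Y_s$ are independent real random variables with $|Y_t|\leq M$ and $\sum_t\mathbb{E}Y_t^2\leq B$, then
$$\mathbb{P}\left[\Big|\sum_t(Y_t-\mathbb{E}Y_t)\Big|\geq\tau\right]\leq2\exp\left(\frac{-\tau^2/2}{B+2M\tau/3}\right).$$
We also need a deletion lemma.

\begin{lemma}\label{lem:delete}
Let $Z_1,\ldots,Z_s$ be independent random elements of a finite set, and let $\mu(S)=\sum_t\mathbb{P}[Z_t\in S]$. Consider a finite indexed family of sets $S$, each with a positive integer cap $r_S$. Call $(e^2\mu(S)/r_S)^{r_S}$ the cost of $S$, and let $\Gamma$ be the total cost. With probability at least $1-e^{-3N}$, one can delete at most $\Gamma+3N$ indices so that every $S$ contains $Z_t$ for fewer than $r_S$ remaining indices $t$.
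\end{lemma}
\begin{proof}
A \emph{witness} is a member $S$ of the family together with a set $T$ of $r_S$ indices such that $Z_t\in S$ for all $t\in T$. Let $W$ be the sum of $\exp(\sum|T|)$ over all collections of witnesses with pairwise disjoint index sets. By independence,
$$\mathbb{E}W\leq\prod_{S}\prod_{|T|=r_S}\Big(1+e^{r_S}\prod_{t\in T}\mathbb{P}[Z_t\in S]\Big)\leq\exp\left(\sum_S\frac{(e\mu(S))^{r_S}}{r_S!}\right)\leq e^\Gamma.$$
By Markov's inequality, $W\leq e^{\Gamma+3N}$ with the stated probability. On this event, delete the indices of a maximal collection.
\end{proof}

Step~2 creates a set $V$ of at most $m+n+2\nu\leq N$ row and column copies. For the next two lemmas, fix \emph{deterministic} multiplicities $d_i,d'_j\geq1$ with sum at most $N$, and apply the random splitting to the \emph{uncorrupted} records. The positions $(u_t,v_t)$ are then i.i.d., and $a_t=a_{u_tv_t}$ is a function of the position (put $a_{uv}=0$ at positions of probability zero). If $(u,v)$ is a copy of $(i,j)$, the expected number of records there is $\mu_{uv}=sp_{ij}/(d_id'_j)$. Thus eqn.~(\ref{eqn:sigma}) gives
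\begin{equation}\label{eqn:var}
\mu_{uv}a_{uv}^2\leq1/N.
\end{equation}
Write $\A(\theta)=\sum_t\theta_ta_t\e_{u_t}\e_{v_t}^T$, and write $\A(T)$ when $\theta$ is the indicator of a set $T$ of records.

A \emph{profile} is a map $f:V\to\{1,2,\ldots\}$ with $\sum_{v\in V}4^{f(v)}\leq12N$. Since this implies $\sum_vf(v)\leq3N$, there are at most $8^N$ profiles. Every pair of unit vectors $\x,\y$, indexed by the row and column copies, has a profile with
$$|\x_u|\leq2^{f(u)}/\sqrt N,\qquad|\y_v|\leq2^{f(v)}/\sqrt N.$$
Indeed, the smallest admissible values satisfy $4^{f(u)}\leq4+4N|\x_u|^2$, and likewise for $\y$. Given $f$, put $\rho_{uv}=|a_{uv}|2^{f(u)+f(v)}$ and $\rho_t=\rho_{u_tv_t}$. Then
\begin{equation}\label{eqn:rho}
|a_{uv}\x_u\y_v|\leq\rho_{uv}/N\qquad\text{and}\qquad\sum_{u,v}\mu_{uv}\rho_{uv}^2\leq36N.
\end{equation}

\begin{lemma}\label{lem:heavy}
With probability at least $1-2e^{-3N}$, there is a set $G\subseteq[s]$ with $|G|\geq s-CN$ such that $|a_t|\leq1$ for $t\in G$ and, for every profile,
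$$\sum_{t\in G}\min\{\rho_t,\rho_t^2\}\leq CN.$$
\end{lemma}
\begin{proof}
By eqn.~(\ref{eqn:rho}), Bernstein's inequality and a union bound, with probability at least $1-e^{-3N}$ we have $\sum_{t\in[s]}\min\{\rho_t^2,1\}\leq CN$ for all profiles. This handles the records with $\rho_t\leq1$. To define $G$, we apply Lemma~\ref{lem:delete} to three kinds of sets of positions.

\emph{First kind.} The set $\{|a_{uv}|>1\}$ gets cap $1$. By eqn.~(\ref{eqn:var}), its cost is at most $e^2N$.

\emph{Second kind.} For $v\in V$ and $\ell\geq0$, let $S_{v\ell}$ consist of the positions in the row or column $v$ whose value has level $\ell$. If non-empty, it gets cap $\lceil e^3\mu(S_{v\ell})\rceil+\ell+1$. Its cost is at most $e^{-\ell-1}$, so these costs sum to at most $N$. By eqn.~(\ref{eqn:var}), $\sum_\ell4^{-\ell}\mu(S_{v\ell})\leq4$. The caps will therefore ensure that
\begin{equation}\label{eqn:rows}
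\sum_{t\in G:\ v\in\{u_t,v_t\}}a_t^2\ \leq\ \sum_{\ell\geq0}4^{-\ell}\big(e^3\mu(S_{v\ell})+\ell+1\big)\ \leq\ C\qquad\text{for all }v\in V.
\end{equation}

\emph{Third kind.} For a profile $f$ and a value $b$ taken by $f$, let
$$F=\{v\in V:f(v)\geq b\},\qquad h_b=\frac1b\Big(\sum_{v\in F}f(v)+8^{-b}N\Big)\geq|F|.$$
For each integer $g$ with $-b\leq g<b$, put $g^+=\max\{g,1\}$ and
\begin{align*}
S&=\big\{(u,v):\ \min\{f(u),f(v)\}=b,\ \ |a_{uv}|2^{\max\{f(u),f(v)\}}\geq2^g\big\},\\
r_S&=\left\lceil12e^3h_b\left(4^{-g}+b/g^+\right)\right\rceil.
\end{align*}
These depend only on $(b,g,F,f|_F)$, and we list each such tuple once. On $S$, eqn.~(\ref{eqn:var}) gives $\mu_{uv}\leq4^{\max\{f(u),f(v)\}-g}/N$. Summing over an endpoint with value $b$ and then over the other endpoint, we get $\mu(S)\leq12\cdot4^{-g}h_b$. Since $b/g^+\geq1$, it follows that $e^2\mu(S)/r_S\leq e^{-g^+}$. The cost of $S$ is thus at most
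$$\exp(-4bh_b)\leq\exp\Big(-b-3\sum_{v\in F}f(v)-2\cdot8^{-b}N\Big).$$
For fixed $b$, the sum of $\exp(-3\sum_{v\in F}f(v))$ over all $(F,f|_F)$ is at most $(1+\sum_{r\geq b}e^{-3r})^N\leq\exp(2\cdot8^{-b}N)$. Hence the costs of the third kind sum to at most $\sum_b2be^{-b}\leq C$.

Let $G$ be the set of indices left by Lemma~\ref{lem:delete}, and fix a profile. For $t\in G$ with $\rho_t>1$, let $b=\min\{f(u_t),f(v_t)\}$ and
$$\lambda_t=2^{-b}\rho_t=|a_t|2^{\max\{f(u_t),f(v_t)\}}>2^{-b}.$$
If $\lambda_t\geq2^b$, then $\rho_t\leq\lambda_t^2\leq a_t^2(4^{f(u_t)}+4^{f(v_t)})$. By eqn.~(\ref{eqn:rows}), such records contribute at most $CN$. Otherwise $2^g\leq\lambda_t<2^{g+1}$ for some $-b\leq g<b$, and the record lies in the corresponding set of the third kind. For a given $b$, these records contribute at most
$$\sum_{g=-b}^{b-1}2^{b+g+1}\cdot12e^3h_b\left(4^{-g}+b/g^+\right)\leq C4^bh_b.$$
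Finally, $\sum_{b=1}^r4^b/b\leq2\cdot4^r/r$ by induction on $r$, so $\sum_b4^bh_b\leq2\sum_v4^{f(v)}+N\leq25N$.
\end{proof}

\noindent By the Cauchy--Schwarz inequality, Lemma~\ref{lem:heavy} gives $\sum_{t\in T}\rho_t\leq CN+\sqrt{CN|T|}$ for every $T\subseteq G$. Together with eqn.~(\ref{eqn:rho}), this yields
\begin{equation}\label{eqn:resilient}
\TNorm{\A(T)}\leq C_1\big(1+\sqrt{|T|/N}\big)\qquad\text{for all }T\subseteq G.
\end{equation}
The same set $G$ also gives concentration for many weighted sums at once.

\begin{lemma}\label{lem:conc}
Fix at most $6N$ arrays $(\zeta_{uv})$ of complex numbers of modulus at most $1$. With probability at least $1-3e^{-3N}$, there is a set $G$ as in Lemma~\ref{lem:heavy} such that, for each array,
$$\Big\|\sum_{t\in G}\zeta_{u_tv_t}a_t\e_{u_t}\e_{v_t}^T-\sum_{u,v}\zeta_{uv}\mu_{uv}a_{uv}\e_u\e_v^T\Big\|_2\leq C_0.$$
\end{lemma}
\begin{proof}
The two complex unit spheres have $1/4$-nets with at most $81^N$ pairs $(\x,\y)$ in all, and the norm is at most twice the largest modulus of the bilinear form on these pairs. Fix a pair, its profile, and an array. Call a position \emph{light} if $\rho_{uv}\leq1$ and \emph{heavy} otherwise.

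Consider the sum of $\zeta_{u_tv_t}a_t\x_{u_t}\y_{v_t}$ over all $t\in[s]$ with light positions. Its terms are independent and bounded by $1/N$, and their second moments sum to at most $1/N$ by eqn.~(\ref{eqn:var}). By Bernstein's inequality for the real and imaginary parts, the sum is within $C$ of its mean except with probability $e^{-10N}$. A union bound makes this true for all pairs and arrays except with probability $e^{-3N}$.

Three corrections remain. The light records outside $G$ contribute at most $(s-|G|)/N\leq C$. The heavy records in $G$ contribute at most $C$ by Lemma~\ref{lem:heavy}. The heavy positions contribute at most $\sum_{u,v}\mu_{uv}\rho_{uv}^2/N\leq36$ to the mean.
\end{proof}

The next lemma is deterministic and applies to an arbitrary list. Call $\theta\in[0,1]^s$ \emph{feasible} if it satisfies (a)--(c) for some $\E_0,\ldots,\E_L$. Decreasing the weights preserves feasibility.

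\begin{lemma}\label{lem:cert}
If $\theta$ is feasible and $\sum_t\theta_t\leq r$, where $r\geq N$, then $\TNorm{\A(\theta)}\leq C\big(\sqrt{r/N}+\ln L\big)$.
\end{lemma}
\begin{proof}
Fix a profile and let $\omega_v=2^{f(v)}/\sqrt N$. Then $\sum_{v\in V}\omega_v^2\leq12$, so the norms of the row and column parts of $\omega$ have product at most $6$. It suffices to bound $\sum_t\theta_t|a_t|\omega_{u_t}\omega_{v_t}$, in which only records with $0<|a_t|\leq1$ matter. Put $\tau=\sqrt{N/r}\leq1$, and consider a record at $(u,v)$ of level $\ell$.

If $\ell>L$ or $|f(u)-f(v)|>L$, then $|a_t|\omega_u\omega_v\leq2^{-L}(\omega_u^2+\omega_v^2)$. By (a), these records contribute at most $12$. If $2^{f(u)+f(v)-\ell}<\tau$, then $|a_t|\omega_u\omega_v\leq\tau/N$, so these records contribute at most $r\tau/N=\sqrt{r/N}$.

Among the triples $(u,v,\ell)$ with $0\leq\ell\leq L$ and $2^{f(u)+f(v)-\ell}\geq\tau$, let $D_1$ consist of those with $f(u),f(v)>L$, and let $D_2$ consist of those with $f(u),f(v)\leq2L$. Every remaining record lies in $D_1\cup D_2$. By (b), the contribution of $D\in\{D_1,D_2\}$ is at most
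\begin{equation}\label{eqn:two}
\sum_{(u,v,\ell)\in D}\frac{2^{\ell+1}}{N}\omega_u\omega_v+\sum_{(u,v,\ell)\in D}(\E_\ell)_{uv}\omega_u\omega_v.
\end{equation}
On $D$ we have $2^\ell\leq N\omega_u\omega_v/\tau$. Summing the geometric series in $\ell$ bounds the first term by $\frac4\tau\sum_{u,v}\omega_u^2\omega_v^2\leq144\sqrt{r/N}$.

For $D_1$ the condition involving $\tau$ holds for all $\ell\leq L$. The second term is therefore the bilinear form of $\sum_\ell\E_\ell$ on restrictions of $\omega$, and it is at most $6C_0$ by (c).

For $D_2$, note that $g=f(u)+f(v)-\ell$ is one of the $5L$ integers in $(-L,4L]$ whenever $f(u),f(v)\leq2L$ and $0\leq\ell\leq L$. On this range, expand
$$\mathbf{1}[2^g\geq\tau]=\sum_{z^{5L}=1}\gamma_zz^{-g}.$$
The left side is the indicator of an interval, so $|\gamma_1|\leq1$ and $|\gamma_z|\leq2/(5L|1-z|)$ for $z\neq1$. Hence $\sum_z|\gamma_z|\leq2+\ln(5L)$. The second term of eqn.~(\ref{eqn:two}) equals
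$$\sum_z\gamma_z\sum_{u,v:\ f(u),f(v)\leq2L}\big(z^{-f(u)}\omega_u\big)\Big(\sum_{\ell=0}^Lz^\ell\E_\ell\Big)_{uv}\big(z^{-f(v)}\omega_v\big),$$
which is at most $6C_0(2+\ln(5L))$ by (c).
\end{proof}

We now combine the lemmas. The adversary influences the multiplicities in Step~2, so we treat all multiplicities simultaneously. Implement the splitting by giving each received record two independent uniform numbers in $(0,1]$; a number $U$ selects copy $\lceil dU\rceil$ out of $d$. Each original record that survived the corruption inherits its two numbers, and each overwritten one gets fresh numbers. The numbers attached to the original records are then i.i.d.\ and independent of those records.

There are at most $2^N$ choices of multiplicities with sum at most $N$. For each, apply Lemma~\ref{lem:conc} to the original records with $5L+1\leq6N$ arrays. One array is identically $1$. The others are indexed by the roots $z^{5L}=1$: they equal $z^\ell\,\mathrm{sign}(a_{uv})$ where $a_{uv}$ has level $\ell\in\{0,\ldots,L\}$, and zero elsewhere.

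Separately, condition on the received list. Each copy in $V$ then receives at most $s/\nu$ records in expectation. Lemma~\ref{lem:delete}, with caps $2^L\geq e^2s/\nu$, allows us to trim at most $4N$ received records so that each copy holds fewer than $2^L$. All these events hold except with probability $(3\cdot2^N+1)e^{-3N}\leq e^{-N}\leq\delta$.

Take the set $G$ for the multiplicities actually used. Let $T_0$ be the set of received records that are authentic, belong to $G$, and were not trimmed. Then $|T_0|\geq s-r+1$ for $r=k+CN$. The indicator of $T_0$ is feasible, with
$$\E_\ell=\sum_{t\in G\text{ of level }\ell}|a_t|\e_{u_t}\e_{v_t}^T-\sum_{(u,v)\text{ of level }\ell}\mu_{uv}|a_{uv}|\e_u\e_v^T.$$
Indeed, (a) holds by construction, (b) holds because eqn.~(\ref{eqn:var}) gives $\mu_{uv}|a_{uv}|\leq2^{\ell+1}/N$ at level $\ell$, and (c) is Lemma~\ref{lem:conc}. The computed weights therefore satisfy $\sum_t\theta_t\geq s-r$, and
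$$\theta-\mathbf{1}_{T_0}=\theta\,\mathbf{1}_{[s]\setminus T_0}-(1-\theta)\,\mathbf{1}_{T_0}$$
is a difference of two feasible vectors, each of total weight at most $r$. Let $\bar{\A}$ be the matrix with entries $\mu_{uv}a_{uv}$. By Lemma~\ref{lem:cert}, eqn.~(\ref{eqn:resilient}) and Lemma~\ref{lem:conc},
\begin{equation}\label{eqn:final}
\|\A(\theta)-\bar{\A}\|_2\leq\TNorm{\A(\theta)-\A(T_0)}+\TNorm{\A(G\setminus T_0)}+\|\A(G)-\bar{\A}\|_2\leq C\big(\sqrt{r/N}+\ln L\big).
\end{equation}

To undo the splitting, let $\mathbf{P}_{ui}=d_i^{-1/2}$ if $u$ is a copy of $i$ and $\mathbf{P}_{ui}=0$ otherwise, and define $\mathbf{Q}$ in the same way for the columns. Both matrices have orthonormal columns, and the definitions give
$$\widehat{\X}-\X=\sigma\sqrt{N/s}\ \mathbf{P}^T\big(\A(\theta)-\bar{\A}\big)\mathbf{Q}.$$
Since $L\leq\log_2(16s/\nu)$, the error bound follows from eqn.~(\ref{eqn:final}).

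Finally, Step~3 is a semidefinite program of polynomial size. Its feasible region is bounded, because (c) and Fourier inversion give $\TNorm{\E_\ell}\leq C_0$. Once the weights fixed to zero are removed, the region contains a ball of inverse-polynomial radius around $\theta_t=1/(sN)$, $\E_\ell=\mathbf{0}$. The ellipsoid method thus finds a feasible point within $1$ of the optimum in polynomial time.

\section{Proof of Theorem~\ref{thm:stat}}

For part (i), take all multiplicities equal to $1$. Call a set of received records \emph{resilient} if each of its subsets satisfies the inequality in eqn.~(\ref{eqn:resilient}). The decoder finds a largest resilient set $T$ by exhaustive search and outputs $\frac1s\sum_{t\in T}w_t\e_{i_t}\e_{j_t}^T$. On the event of Lemma~\ref{lem:conc}, the authentic records in $G$ form a resilient set $T_0$, so $|T|\geq|T_0|\geq s-r$ with $r=k+CN$. Each of $T\setminus T_0$, $T_0\setminus T$ and $G\setminus T_0$ has at most $r$ records. Hence $\|\A(T)-\bar{\A}\|_2\leq3C_1(1+\sqrt{r/N})+C_0$, and multiplying by $\sigma\sqrt{N/s}$ proves the claim.

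For part (ii), assume $m\leq n$ by symmetry. Let $h=\max\{n,k,\ln(1/\delta)\}$, so that $(k+\nu)/5\leq h\leq s$, and let $r=\lfloor hm/(16s)\rfloor\geq1$. For $\y\in\{\pm1\}^n$, let $\X^{\y}$ have entries $\y_j/\sqrt{mn}$ in its first $r$ rows and $1/\sqrt{mn}$ elsewhere. The uniform distribution satisfies eqn.~(\ref{eqn:hybrid}) with $\beta=1$, and the expected number of records in the first $r$ rows is at most $h/16$. We distinguish three cases.
\begin{itemize}
\item If $h=n$, choose $\y$ uniformly. Obtain $\y'$ by flipping the signs of the columns with no record in the first $r$ rows. Then $\y'$ is also uniform and independent of the positions. With probability at least $7/8$, at least $n/2$ signs are flipped.
\item If $h=k$, let $\y$ be all ones and $\y'=-\y$. With probability at least $15/16$, at most $k$ records lie in the first $r$ rows, and the adversary makes them all positive.
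\item If $h=\ln(1/\delta)$, use the same pair. With probability $(1-r/m)^s\geq e^{-2sr/m}\geq\delta^{1/8}$, no record lies in the first $r$ rows.
\end{itemize}
In each case, with probability greater than $2\delta$, the two matrices lead to the same received list although $\|\X^{\y}-\X^{\y'}\|_2\geq\sqrt{2r/m}$. For some input, the error is therefore at least $\sqrt{r/(2m)}\geq\frac18\sqrt{h/s}$ with probability greater than $\delta$.

\section{Proof of Theorem~\ref{thm:hard}}

We start from a matrix of bounded norm whose negative entries form a triangle of norm $\Omega(\ln q)$. The negative triangle will be part of $\X$. The adversary will supply the positive triangle, which takes few records and brings the combined signal below the Kesten--Stigum threshold.

For $a,b\in[q]$, let $\HH_{ab}=1/(a+b-q-1)$ if $|a+b-q-1|\geq\sqrt q$, and let $\HH_{ab}=0$ otherwise. Reversing the columns of $\HH$ gives a Toeplitz matrix whose symbol has modulus $2|\sum_{\sqrt q\leq r<q}\sin(r\vartheta)/r|$. The partial sums of $\sum_{r\geq1}\sin(r\vartheta)/r$ are uniformly bounded by $2$, so $\TNorm{\HH}\leq8$.

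The labels are $0,1,\ldots,q$, with $\pi_a=4^{-a}$ for $a\geq1$ and $\pi_0=1-\sum_{a\geq1}\pi_a\geq2/3$. Set $d=2\cdot4^q$, $\kappa=2^{-q}/32$, and
$$\phi_a(x)=\frac{1}{\sqrt{\pi_a}}\Big(\mathbf{1}[x=a]-\frac{\pi_a}{\pi_0}\mathbf{1}[x=0]\Big),\qquad K(x,y)=\kappa\sum_{a,b=1}^q\HH_{ab}\phi_a(x)\phi_b(y).$$
Let $K^+$ agree with $K$ on the pairs $a,b\geq1$ with $\HH_{ab}>0$ and vanish elsewhere. Put $K^0=K-K^+$ and $\eta=\sum_{a,b}\pi_a\pi_bK^+(a,b)$.

\begin{lemma}\label{lem:model}
The triple $(\pi,K,d)$ is a block model with signal-to-noise ratio at most $1/2$. Moreover, $K^+\geq0$, $|K^0|\leq1/16$, and $\eta\leq4^{-q}/16$.
\end{lemma}
\begin{proof}
Each $\phi_a$ has mean zero under $\pi$, and hence so does each row of the symmetric kernel $K$. The Gram matrix of the $\phi_a$ in $L^2(\pi)$ is the identity plus the rank-one matrix $(\sqrt{\pi_a\pi_b}/\pi_0)$, so it has norm $1/\pi_0\leq3/2$. Thus $K$ has operator norm at most $12\kappa$, and $d(12\kappa)^2<1/2$.

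For $a,b\geq1$ we have $K(a,b)=2^{a+b-q}\HH_{ab}/32$. This is negative only if $a+b\leq q$, and it is then at least $-1/32$. Since $|\HH_{ab}|\leq1$, we also have $|K(a,0)|\leq\frac32\kappa\sum_b2^{a-b}\leq3/64$ and $|K(0,0)|\leq\frac94\kappa\leq3/64$. Finally,
$$\eta=\kappa\sum_{\HH_{ab}>0}2^{-a-b}\HH_{ab}\leq\kappa q\sum_{r\geq\sqrt q}2^{-q-1-r}\leq\frac{4^{-q}}{32}\,q2^{-\sqrt q}\leq\frac{4^{-q}}{16}.$$
\end{proof}

Given the labels $\xi_1,\ldots,\xi_n$, define
$$Z=\frac{1}{n^2}\sum_{i,j}\big(1+K^0(\xi_i,\xi_j)\big),\qquad p_{ij}=\frac{1+K^0(\xi_i,\xi_j)}{n^2Z},\qquad\X_{ij}=np_{ij}.$$
By Lemma~\ref{lem:model}, $0<p_{ij}\leq2/n^2$, so $1\leq\FNorm{\X}^2\leq2$. The two fractions in eqn.~(\ref{eqn:hybrid}) are at most $2p_{ij}$ and exactly $p_{ij}$, respectively, so that condition holds with $\beta=1/2$. Every record has $w_t=n$. The same statements hold for $\J/n$ with uniform sampling.

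\begin{lemma}\label{lem:far}
If $q$ is large enough, then $\TNorm{\X-\J/n}\geq\frac14\kappa\ln q$ with probability $1-o(1)$.
\end{lemma}
\begin{proof}
Let $n_a$ be the number of vertices with label $a$. In probability, $n_a/n\to\pi_a$ and $Z\to1-\eta$. Let $\mathbf{B}_{ij}=K^0(\xi_i,\xi_j)/n$, so that $\X-\J/n=\mathbf{B}/Z+(1/Z-1)\J/n$. The norm of the last term tends to $\eta/(1-\eta)\leq\kappa$. Define a unit vector by $\y_i=(qn_a)^{-1/2}$ if $\xi_i=a\geq1$, and $\y_i=0$ otherwise. Then
$$-\y^T\mathbf{B}\y\ \to\ \frac{\kappa}{q}\sum_{\HH_{ab}<0}|\HH_{ab}|=\frac{\kappa}{q}\sum_{\sqrt q\leq r<q}\frac{q-r}{r}\ \geq\ \kappa\Big(\frac12\ln q-2\Big).$$
The claim follows once $\frac12\ln q-3>\frac14\ln q$.
\end{proof}

We can now describe the detector. Given a graph, orient each edge uniformly at random and turn the arc $(i,j)$ into the record $(i,j,n)$. Discard or add arbitrary records to obtain a list of length $s$, and run the decoder.

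Suppose that the graph comes from the block model, and condition on the labels. Couple the arcs with independent Poisson counts of means $4^q(1+K(\xi_i,\xi_j))/n$, one for each ordered pair $(i,j)$. Since $q$ is fixed, the expected discrepancy can be made $O(n^{-2})$ for each pair of distinct vertices and $O(1/n)$ for each diagonal position, hence $O(1)$ in total. Split the Poisson counts according to $1+K=(1+K^0)+K^+$. The first part consists of a Poisson number of independent draws from $p$, with mean $sZ$. Regard these draws as the start of an infinite i.i.d.\ sequence, and take its first $s$ terms as the uncorrupted sample of $\X$.

With probability $1-o(1)$, the graph has $s+o(n)$ edges and the first part has $(1-\eta)s+o(n)$ draws. The detector's list then differs from the uncorrupted sample in at most $\eta s+o(n)\leq n/16+o(n)$ records, so it is an $n$-corrupted list for $\X$. The same argument with $K=0$ shows that an Erd\H{o}s--R\'enyi graph yields an $n$-corrupted list for $\J/n$ with probability $1-o(1)$.

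In either case, with probability $1-o(1)$, the decoder's error is at most $2^{-10}2^{-q}\ln(q\ln4)\leq\frac{1}{16}\kappa\ln q$. Hence $\|\widehat{\X}-\J/n\|_2$ is at most $\frac1{16}\kappa\ln q$ for the Erd\H{o}s--R\'enyi graph and, by Lemma~\ref{lem:far}, at least $\frac3{16}\kappa\ln q$ for the block model. Approximating this norm detects the model in polynomial time.

\end{document}
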